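\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{pr}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}

\title{Optimal Routing with Gas Fees over Many Blocks:\\ Relaxation Gap and No-trade Characterization\\ in Exogenous Markets with Position Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a trader who routes through Constant Function Market Makers block after block, pays a gas fee for each pool used, and keeps the position in each of $n$ tokens between two limits. The pools may be nonconvex. We assume that trade sizes are uniformly bounded, that utilities are concave, and that the market has finitely many scenarios at each date and does not react to the trader. We prove that a fraction $1-\varepsilon$ of the value of the convex relaxation is attained by an executable strategy, once the limits are widened by $O(n^2/\varepsilon^4)$ maximal trade sizes. This margin is independent of the horizon, the number of pools, the trade functions and the fees, and the limits hold in every scenario. We deduce an exact long-run no-trade theorem: expected gains are bounded under every position limit if and only if there is a quasimartingale price process at which the total expected surplus, net of gas, is finite. The main tool is a new thinning theorem for random walks whose steps need not be symmetric or centered. Examples show that the comparison with the relaxation fails if the market reacts to the trader, or if only lower limits are imposed.
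\end{abstract}

\section{Introduction}

On a decentralized exchange, tokens are traded against pools of reserves. A Constant Function Market Maker (CFMM) with reserves $R$, trade function $\varphi$ and fee parameter $\gamma$ pays out a basket $x$ in return for a basket $y$ whenever
\[
\varphi(R+\gamma y-x)=\varphi(R).
\]
When the trade functions are concave, splitting an order among several pools is a convex problem \cite{ACEB,DRCA}. Its dual variables are token prices, and these prices certify when no trade is worthwhile.

Two features destroy this structure. One is the gas fee, which is charged for using a pool however small the trade. The other is a nonconvex trade function. For convex pools with gas fees, Diamandis and Angeris \cite{DA} proved NP-hardness and showed that the convex hull relaxation has an additive gap of the order of $n$ fees, where $n$ is the number of tokens. Escudero, Lara and Sama \cite{ELS} considered both features together. They addressed two questions: how much is lost by relaxing the problem, and which price conditions describe the absence of profitable trade. Their bound is also additive, and their price condition is derived from a relaxation whose solutions cannot in general be executed. They proposed dynamic routing under uncertainty as a further problem.

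An additive bound cannot settle the second question. The relaxation may show a profit in every block although no executable route does (Example~\ref{ex:atomic}). A trader who carries tokens between blocks can do better, by making a full-size trade now and then in place of a fractional one. However, the rounding errors accumulate. Independent rounding produces positions of order $\sqrt T$ after $T$ trades. Online vector balancing reduces this to $\sqrt{\log T}$, which is optimal for that problem \cite{KRR,AA}. Neither method respects a fixed limit forever. Partial colorings \cite{LSS} leave some trades fractional, and a nonconvex pool may refuse these.

The asset pricing literature does not cover this case either. In the theorems for fixed costs \cite{JKN,BZ}, trades can be scaled up without slippage. The theory of illiquid markets in \cite{Pen} allows slippage but assumes convexity.

The aim of this paper is to answer both questions over an unbounded horizon, for a trader with position limits.

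\subsection*{Our contribution}

We assume that the market is exogenous, with finitely many scenarios at each date, that utilities are concave, and that no trade with a pool exceeds one unit of any token. Let $V_T(a)$ be the optimal expected gain over $T$ blocks with positions in $[-a,a]^n$, and let $V_T^r(a)$ be the value of the convex hull relaxation.

\begin{itemize}
\item We prove a multiplicative bound that is uniform in the horizon (Theorem~\ref{thm:gap}):
\[
V_T\big(a+3000(n+2)^2\varepsilon^{-4}\big)\ \ge\ (1-\varepsilon)\,V_T^r(a).
\]
It holds for any number of pools, any gas fees and any compact trading sets.

\item We characterize by prices the markets in which expected gains stay bounded (Theorem~\ref{thm:notrade}). The characterization is an equivalence at the given fees. It needs no perturbation of the fees and no convexity of the pools.

\item Both results follow from a thinning theorem (Theorem~\ref{thm:thin}). Take a walk with independent, bounded, finitely supported steps, whose mean path is bounded. We show that the walk can be confined to a fixed cube by rejecting steps online, in such a way that each step is kept with the same probability $c\ge1-\varepsilon$ whatever its value.

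\item We show that neither exogeneity nor the upper position limit can be removed from the multiplicative bound (Examples~\ref{ex:react} and~\ref{ex:solvency}).
\end{itemize}

The closest earlier result to the thinning theorem that we know is due to Smirnov and Vershynin \cite{SV}; see also \cite{AT}. They confine a walk with symmetric steps $\pm v_t$ by a Metropolis rule, with much better constants than ours. That rule relies on each step being as likely as its reverse, which is false for trades. Our guarantee has the form of an online contention resolution scheme \cite{Al,FSZ}. Those schemes concern packing constraints, and a two-sided version for trading prophet problems appears in \cite{TP}.

The proof draws on several earlier ideas. Finding a convex set inside a union of two translates is due to Banaszczyk \cite{Ban}. Passing from such a statement to an online rule by duality follows \cite{KRR}. Compactly supported densities that change little under shifts are used in \cite{SV,GFL}. The new ingredient is Proposition~\ref{pr:convex}, which bounds the cost of restoring convexity by a small multiple of the gain from moving, within a bounded domain.

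\section{Preliminaries}

We write $\|\cdot\|$ for the maximum norm on $\R^n$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $\ell_1$ and Euclidean norms, $|K|$ for volume, and $s_+=\max\{s,0\}$.

A function $\psi:\R^n\to\R$ is \emph{polyhedral} if it is a maximum of finitely many affine functions. These functions form a convex cone, and each has a gradient almost everywhere. For a finitely supported random vector $X$ and a compactly supported probability density $\rho$, we write
\[
X\preceq\rho\quad\Longleftrightarrow\quad \E\,\psi(X)\le\int\psi\rho\ \text{ for every polyhedral }\psi .
\]
This is the convex order. Linear test functions show that $X$ and $\rho$ then have the same mean. If $\rho$ is supported in a cube $K$, testing with the $\|\cdot\|$-distance to $K$ shows that $X\in K$ almost surely.

We use three standard results.
\begin{itemize}
\item[$(i)$] \emph{Minimax.} Let $\mathcal G$ be a convex family of affine functions on a compact convex set $P\subset\R^d$. If each member is nonpositive somewhere on $P$, then all members are nonpositive at a common point. This follows from the minimax theorem for finite subfamilies and from compactness.

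\item[$(ii)$] \emph{Steinitz lemma} \cite{GS}. Finitely many vectors in $\R^n$ of norm at most one and with sum zero can be ordered so that every partial sum has norm at most $n$.

\item[$(iii)$] \emph{Multipliers} \cite[Theorem 28.2]{Roc}. A finite-dimensional concave maximization problem with finite value, whose inequality constraints hold strictly at some point of its domain, has a Kuhn--Tucker vector.
\end{itemize}

\section{Optimal Routing with Gas Fees over Many Blocks}\label{sec:routing}

Blocks are indexed by $t=1,2,\dots$. Information is described by an increasing sequence of finite $\sigma$-algebras $\F_t$, whose atoms have positive probability. In block $t$ the trader sees finitely many pools. Pool $i$ has a gas fee $q_t^i\ge0$ and a compact \emph{trading set} $\Z_t^i\subset\R^n$ that contains $0$. For a CFMM with continuous trade function $\varphi$, connectivity matrix $A$ and tender bound $b$, this set is
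\[
\Z=\{A(x-y):\ 0\le x\le R,\ \ 0\le y\le b,\ \ \varphi(R+\gamma y-x)=\varphi(R)\}.
\]
The trader also withdraws a basket $\Psi_t\in\R^n$ and receives utility $u_t(\Psi_t)$. We make the following assumptions.
\begin{itemize}
\item[(A1)] The pools, fees and utility of block $t$ are $\F_t$-measurable. They do not depend on the trader's earlier decisions.
\item[(A2)] Token units can be chosen so that $\|z\|\le1$ for all $z\in\Z_t^i$ and all $t,i$.
\item[(A3)] Each $u_t:\R^n\to\R\cup\{-\infty\}$ is concave, with $u_t(0)=0$.
\end{itemize}
Assumption (A1) says that the trader's price impact lasts for one block, as in \cite{Pen}. No stationarity or independence across blocks is assumed.

Put $Q_t^i=\{(0,0)\}\cup(\Z_t^i\times\{1\})$, where the last coordinate records activation. The routing problem with horizon $T$ and position limit $a\ge0$ is
\begin{equation}\label{P}
\begin{aligned}
&\text{maximize}&&\E\sum_{t=1}^T\Big(u_t(\Psi_t)-\sum_i q_t^i\eta_t^i\Big)\\
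&\text{subject to}&&X_t=X_{t-1}+\sum_i z_t^i-\Psi_t,\quad X_0=0,\\
&&&\|X_t\|\le a,\qquad (z_t^i,\eta_t^i)\in Q_t^i .
\end{aligned}
\end{equation}
Decisions are adapted, and the constraints hold in every scenario. Thus a trader who starts with $a$ units of each token never goes short and never holds more than $2a$. For $T=1$ and $a=0$ this is the mixed-integer problem of \cite{ACEB,ELS}.

We denote the value of \eqref{P} by $V_T(a)$. The \emph{relaxed problem} replaces $Q_t^i$ by its convex hull, as in \cite{DA}, and has value $V_T^r(a)$. Feasible decisions are bounded and each $u_t$ has an affine majorant, so
\[
0\le V_T(a)\le V_T^r(a)<\infty .
\]

A relaxed decision is the mean of a lottery over executable ones. We will sample these lotteries and reject a few of the outcomes. The rejections will keep the position dominated, in the convex order, by a density on a cube.

\subsection{A Convex Majorant}

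A trader who may accept or reject a step $w$ can replace a test function $\psi$ by $\min\{\psi,\psi(\cdot+w)\}$. This minimum is not convex, so the convex order does not apply to it. The next result gives a convex majorant with a small integral.

\begin{pr}\label{pr:convex}
Let $K\subset\R^n$ be a cube, and let $h>0$ and $L\ge2$ satisfy
\[
\theta:=\frac{2(1+h)^{n+1}}{hL}\le1 .
\]
Let $\rho$ be a probability density on $K$ such that
\begin{equation}\label{homothety}
\rho(x)\le2\rho\Big(\frac{x+hy}{1+h}\Big)\qquad\text{for all }x,y\in K .
\end{equation}
Then, for every polyhedral $\psi$ and every $w\in\R^n$, there is a polyhedral $\tilde\psi$ with
\begin{align}
&\tilde\psi(x)\ge\min\{\psi(x),\psi(x+w)\}\qquad\text{for all }x\in K,\label{maj}\\
&\int\tilde\psi\rho\le\int\psi\rho-\frac{1-\theta}{L}\int\big(\psi(y)-\psi(y+Lw)\big)_+\,\rho(y)\,dy.\label{int}
\end{align}
\end{pr}

\begin{proof}
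\emph{Step 1: construction.} Put $\chi=\psi(\cdot+Lw)$. On $K\times[0,1]$ define
\[
F(x,\tau)=\min\big\{(1-\tau)\psi(x_0)+\tau\chi(x_1):\ x_0,x_1\in K,\ (1-\tau)x_0+\tau x_1=x\big\}.
\]
The epigraph of $F$ is the convex hull of the epigraphs of $\psi|_K$ and $\chi|_K$, placed at $\tau=0$ and $\tau=1$. Each of these is a polytope plus the upward ray, so the hull is a polyhedron. Hence there are finitely many affine functions $\ell_i$ and numbers $d_i$ with
\[
F(x,\tau)=\max_i\big(\ell_i(x)-\tau d_i\big)\qquad\text{on }K\times[0,1].
\]
A function $\ell(x)-\tau d$ lies below $F$ exactly when $\ell\le\psi$ and $\ell-d\le\chi$ on $K$. We may therefore lower each $d_i$ until
\begin{equation}\label{di}
d_i=\max_K(\ell_i-\chi)=\ell_i(y_i)-\chi(y_i)\qquad\text{for some }y_i\in K.
\end{equation}
On $K$, set
\[
\psi^-=\min_{0\le\tau\le1}F(\cdot,\tau),\qquad \psi^+=\max_i\big(\ell_i+h(d_i)_+\big).
\]
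Both are restrictions of polyhedral functions. For $\psi^-$ this holds because its epigraph is a projection of a polyhedron. Put $\alpha=\psi-\psi^-$ and $\beta=\psi^+-\psi$. Since $F(\cdot,0)=\psi$ and $F(\cdot,1)=\chi$, we have
\begin{equation}\label{ab}
\alpha\ge(\psi-\chi)_+\quad\text{and}\quad\beta\ge0\qquad\text{on }K.
\end{equation}
Define
\[
\tilde\psi=\psi-\frac{\alpha}{L}+\frac{\beta}{hL^2}
=\Big(1-\frac1L-\frac1{hL^2}\Big)\psi+\frac1L\psi^-+\frac1{hL^2}\psi^+ .
\]
The three coefficients are nonnegative, because $L\ge2$ and $hL\ge2$. So $\tilde\psi$ extends to a polyhedral function on $\R^n$.

\emph{Step 2: proof of \eqref{maj}.} Fix $x\in K$ and let $\tau$ minimize $F(x,\cdot)$. Convexity of $\psi$ gives
\[
\psi(x+\tau Lw)\le F(x,\tau)=\psi(x)-\alpha(x).
\]
Suppose that $\tau L\ge1$. Then $x+w$ lies between $x$ and $x+\tau Lw$, so
\[
\psi(x+w)\le\psi(x)-\frac{\alpha(x)}{\tau L}\le\psi(x)-\frac{\alpha(x)}{L}\le\tilde\psi(x).
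\]
Suppose that $\tau L<1$, and choose $i$ with $\ell_i(x)=\psi(x)$. From $F(x,\tau)\ge\ell_i(x)-\tau d_i$ we get $\alpha(x)\le(d_i)_+/L$. Hence $\beta(x)\ge h(d_i)_+\ge hL\alpha(x)$, and so $\tilde\psi(x)\ge\psi(x)$.

\emph{Step 3: comparison of $\beta$ with $\alpha$.} Partition $K$ into cells $P_i$, according to the first index that attains the maximum defining $\psi^+$. If $d_i\le0$, then $\beta=0$ on $P_i$. If $d_i>0$, map $x\in P_i$ to
\[
z=\frac{x+hy_i}{1+h}\in K,
\]
and call the image $P_i'$. We have $\psi(z)\ge\ell_i(z)$ and $\psi^-(z)\le(\psi(x)+h\chi(y_i))/(1+h)$. By \eqref{di},
\[
\alpha(z)\ge\frac{\ell_i(x)+hd_i-\psi(x)}{1+h}=\frac{\beta(x)}{1+h}.
\]
Using \eqref{homothety} and changing variables, we obtain
\begin{equation}\label{cell}
\int_{P_i}\beta\rho\le2(1+h)^{n+1}\int_{P_i'}\alpha\rho .
\end{equation}

The images $P_i'$ overlap only in null sets. We show this by the monotonicity argument used in transport proofs of the Brunn--Minkowski inequality \cite{McC}. Let $P_i$ and $P_j$ be distinct nonempty cells. Then $s=\nabla\ell_i-\nabla\ell_j\ne0$, since only one of two parallel affine functions can ever be the first maximizer. For $x\in P_i$ and $x'\in P_j$, the definition of the cells gives $\langle s,x-x'\rangle\ge0$. The maximality of $y_i$ and $y_j$ in \eqref{di} gives $\langle s,y_i-y_j\rangle\ge0$. So $\langle s,z-z'\rangle\ge0$ for all $z\in P_i'$ and $z'\in P_j'$, and $P_i'\cap P_j'$ lies in a hyperplane.

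Summing \eqref{cell} yields $\int\beta\rho\le\theta hL\int\alpha\rho$. Therefore
\[
\int\tilde\psi\rho\le\int\psi\rho-\frac{1-\theta}{L}\int\alpha\rho ,
\]
and \eqref{int} follows from \eqref{ab}.
\end{proof}

\subsection{Reference Densities}

Fix $a\ge0$ and $\varepsilon\in(0,1)$, and set
\begin{equation}\label{par}
\delta=\frac\varepsilon3,\qquad h=\frac{\delta}{3(n+2)},\qquad L=\frac{18(n+2)}{\delta^2},\qquad \Delta=\frac{36(n+2)^2}{\delta^4}.
\end{equation}
Then $hL=6/\delta$ and $(1+h)^{n+1}\le e^{1/9}<3/2$. So the constant in Proposition~\ref{pr:convex} satisfies $\theta\le\delta/2$. Also $\Delta+L\le2970(n+2)^2\varepsilon^{-4}$. Consider the cubes
\[
K'=\{x:\|x\|\le a+\Delta\},\qquad K=\{x:\|x\|\le a+\Delta+L\}.
\]

We now build a density $\rho_\mu$ that follows the relaxed position $\mu$. Most of its mass moves almost as fast as $\mu$, while the mass near the boundary of $K$ stays at rest. The function $g_\mu$ records the flux.

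\begin{pr}\label{pr:density}
There are a constant $c\in[1-\varepsilon,1]$, probability densities $\rho_\mu$ supported on $K$, and functions $g_\mu\ge0$, indexed by $\|\mu\|\le a$, with the following properties.
\begin{itemize}
\item[$(a)$] $\int g_\mu=c$ for every $\mu$, and $\rho_0$ has mean zero.
\item[$(b)$] $\rho_\mu$ satisfies \eqref{homothety}.
\item[$(c)$] $g_\mu(y+Lw)\le(1-\delta/2)\rho_\mu(y)$ for all $y\in\R^n$ and $\|w\|\le1$.
\item[$(d)$] $\int\psi\rho_\mu+\int\langle\nabla\psi,\mu'-\mu\rangle g_\mu\le\int\psi\rho_{\mu'}$ for all polyhedral $\psi$ and all $\|\mu'\|\le a$.
\end{itemize}
\end{pr}

\begin{proof}
For $0<r\le1$ let $K_r=(1-r)\mu+rK'\subset K'$. Define
\begin{align*}
\rho_\mu&=\kappa\Big(\mathbf 1_K+(n+2)\int_\delta^1\mathbf 1_{K_r}\,r^{-n-3}\,dr\Big),\\
g_\mu&=\kappa(n+2)\int_\delta^1(1-r)\,\mathbf 1_{K_r}\,r^{-n-3}\,dr ,
\end{align*}
where $\kappa$ normalizes $\rho_\mu$.

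$(a)$ Since $|K_r|=r^n|K'|$, neither $\kappa$ nor $c:=\int g_\mu$ depends on $\mu$, and
\[
1-c=\frac{|K|+(n+2)|K'|(\delta^{-1}-1)}{|K|+(n+2)|K'|(\delta^{-2}-1)/2}.
\]
We have $|K|/|K'|\le(1+L/\Delta)^n\le2$. So $0\le1-c\le2\delta/(1-\delta^2)\le\varepsilon$. The density $\rho_0$ is even.

$(b)$ Let $N(x)=\min\{r\ge0:x-\mu\in r(K'-\mu)\}$. This function is convex. It is $1/\Delta$-Lipschitz, because $K'-\mu$ contains $[-\Delta,\Delta]^n$. In particular $N\le1+L/\Delta\le2$ on $K$. Put $M=\min\{1,\max\{\delta,N\}\}$. Since $K_r=\{N\le r\}$, integration gives
\[
\rho_\mu=\kappa M^{-(n+2)}\qquad\text{on }K .
\]
As $M\ge\delta$, for $x,z\in K$ and $s\ge0$ we obtain
\begin{equation}\label{ratio}
N(z)\le N(x)+s\quad\Longrightarrow\quad\rho_\mu(x)\le e^{(n+2)s/\delta}\rho_\mu(z).
\end{equation}
For $z=(x+hy)/(1+h)$, convexity gives $N(z)\le N(x)+2h$. So $\rho_\mu(x)\le e^{2/3}\rho_\mu(z)\le2\rho_\mu(z)$.

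$(c)$ We may assume that $y+Lw\in K'$, so that $y\in K$. By construction $g_\mu\le(1-\delta)\rho_\mu$. Applying \eqref{ratio} with $s=L/\Delta=\delta^2/(2(n+2))$ gives
\[
g_\mu(y+Lw)\le(1-\delta)e^{\delta/2}\rho_\mu(y)\le(1-\delta/2)\rho_\mu(y).
\]

$(d)$ Replacing $\mu$ by $\mu'$ leaves $K$ fixed and translates $K_r$ by $v=(1-r)(\mu'-\mu)$. Integrate the inequality $\psi(y+v)\ge\psi(y)+\langle\nabla\psi(y),v\rangle$ over $y\in K_r$, and then over $r$.
\end{proof}

\subsection{The Thinning Theorem}

\begin{thr}\label{thm:thin}
Let $a\ge0$ and $\varepsilon\in(0,1)$. There is a constant $c=c(n,a,\varepsilon)\in[1-\varepsilon,1]$ with the following property. Let $W_1,W_2,\dots$ be independent, finitely supported random vectors in $\R^n$ such that, for all $k$,
\[
\|W_k\|\le1\qquad\text{and}\qquad\Big\|\sum_{j\le k}\E W_j\Big\|\le a .
\]
Then there are functions $p_k$ with values in $[0,1]$, each depending only on the laws of $W_1,\dots,W_k$, such that the following holds. Start at $Y_0=0$. Using fresh randomness, accept $W_k$ with probability $p_k(Y_{k-1},W_k)$, and let $Y_k$ be the sum of the steps accepted so far. Then
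\begin{itemize}
\item[$(a)$] $\mathbb P(W_k\text{ is accepted}\mid W_k)=c$ for every $k$;
\item[$(b)$] almost surely, $\|Y_k\|\le a+2970(n+2)^2\varepsilon^{-4}$ for every $k$.
\end{itemize}
\end{thr}

\begin{proof}
Take $c$, $\rho_\mu$ and $g_\mu$ from Proposition~\ref{pr:density}, and put $\mu_k=\sum_{j\le k}\E W_j$. We construct the $p_k$ inductively so that $Y_k\preceq\rho_{\mu_k}$. This gives $Y_k\in K$, which proves $(b)$. The case $k=0$ is Jensen's inequality.

Write $Y=Y_{k-1}$ and $\mu=\mu_{k-1}$, and assume that $Y\preceq\rho_\mu$. The support $S\subset K$ of $Y$ is finite. Fix $w$ with $\|w\|\le1$. We claim that a single $p\in[0,1]^S$ satisfies, for all polyhedral $\psi$,
\begin{equation}\label{step}
\E\big[(1-p(Y))\psi(Y)+p(Y)\psi(Y+w)\big]\le\int\psi\rho_\mu+\int\langle\nabla\psi,w\rangle g_\mu .
\end{equation}
This inequality is affine in $p$ and linear in $\psi$. By the minimax principle, it suffices to find a $p$ for each $\psi$ separately.

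Given $\psi$, choose $p$ so that the left side equals $\E\min\{\psi(Y),\psi(Y+w)\}$. Take $\tilde\psi$ from Proposition~\ref{pr:convex}. The left side is then at most $\E\tilde\psi(Y)\le\int\tilde\psi\rho_\mu$. By \eqref{int}, the bound $\theta\le\delta/2$ and Proposition~\ref{pr:density}$(c)$,
\begin{align*}
\int\tilde\psi\rho_\mu-\int\psi\rho_\mu
&\le-\frac1L\int\big(\psi(y)-\psi(y+Lw)\big)_+\,g_\mu(y+Lw)\,dy\\
&\le\int\frac{\psi(y)-\psi(y-Lw)}{L}\,g_\mu(y)\,dy\\
&\le\int\langle\nabla\psi,w\rangle g_\mu .
\end{align*}
The last step uses convexity of $\psi$. This proves the claim.

If $w\ne0$, apply \eqref{step} to $\psi=\pm\langle w,\cdot\rangle$. Since $Y$ and $\rho_\mu$ have the same mean, we get $\E p(Y)=\int g_\mu=c$. If $w=0$, the constant $p=c$ satisfies \eqref{step}. Let $p_k(\cdot,w)$ be this $p$, chosen by a fixed rule from $w$, $\mu$ and the law of $Y$. As $W_k$ is independent of $Y$, assertion $(a)$ follows.

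Finally, average \eqref{step} over the law of $W_k$ and apply Proposition~\ref{pr:density}$(d)$:
\[
\E\psi(Y_k)\le\int\psi\rho_\mu+\int\langle\nabla\psi,\E W_k\rangle g_\mu\le\int\psi\rho_{\mu_k}.
\]
Thus $Y_k\preceq\rho_{\mu_k}$.
\end{proof}

\begin{remark}
The margin in Theorem~\ref{thm:thin} must grow at least linearly in $1/\varepsilon$. Take $n=1$ and fair steps $\pm1$, and suppose that $|Y_k|\le r$. At least $|\sum_{j\le k}W_j|-r$ of the first $k$ steps are rejected, so $\varepsilon k\ge\sqrt{k/2}-r$. Now take $k$ close to $1/(8\varepsilon^2)$.
\end{remark}

\subsection{The Relaxation Gap}

\begin{thr}\label{thm:gap}
Assume {\rm(A1)--(A3)}. For all $T\ge1$, $a\ge0$ and $\varepsilon\in(0,1)$,
\begin{equation}\label{gap1}
V_T\big(a+3000(n+2)^2\varepsilon^{-4}\big)\ \ge\ (1-\varepsilon)\,V_T^r(a).
\end{equation}
Consequently, for all $T\ge1$ and $a>0$,
\begin{equation}\label{gap2}
\bigg(1-10\Big(\frac{(n+2)^2}{a}\Big)^{1/5}\bigg)V_T^r(a)\ \le\ V_T(a)\ \le\ V_T^r(a).
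\end{equation}
\end{thr}

\begin{proof}
Take a relaxed strategy $(\bar z,\bar\eta,\bar\Psi)$ with limit $a$, positions $\bar X_t$ and nonnegative value. In each block we form a list of \emph{proposals}.
\begin{itemize}
\item For each pool, write $(\bar z_t^i,\bar\eta_t^i)$ as the mean of a finitely supported law on $Q_t^i$. The proposal is an independent sample from this law, and its step is the sampled trade.
\item Split the withdrawal $\bar\Psi_t$ into equal parts of norm at most one. Each part is a deterministic proposal, whose step is minus that part.
\end{itemize}
The mean steps of block $t$ have norm at most one and sum to $\bar X_t-\bar X_{t-1}$. Subtracting their average gives vectors of norm at most two with sum zero. By the Steinitz lemma, we can order the proposals so that the cumulative mean stays within $2n$ of the segment $[\bar X_{t-1},\bar X_t]$. It then has norm at most $a+2n$.

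Fix a scenario. By (A1), the laws of the proposals form a fixed sequence. Apply Theorem~\ref{thm:thin} with $a+2n$ in place of $a$, and execute the accepted proposals. The rule uses only the current and earlier blocks, so the strategy is adapted. The constant $c$ is the same in every scenario. Almost surely, all positions have norm at most
\[
a+2n+2970(n+2)^2\varepsilon^{-4}\le a+3000(n+2)^2\varepsilon^{-4}.
\]

In the fixed scenario, pool $i$ is activated in block $t$ with probability $c\bar\eta_t^i$. The executed withdrawal is $\lambda\bar\Psi_t$, where $\lambda\in[0,1]$ has mean $c$. By (A3), $u_t(\lambda\bar\Psi_t)\ge\lambda u_t(\bar\Psi_t)$. The expected gain is therefore at least $c$ times that of the relaxed strategy.

The trader's random numbers can be drawn in advance. There are finitely many scenarios up to time $T$, so almost every draw gives a deterministic strategy that is feasible in all of them. One of these strategies does at least as well as the average. This proves \eqref{gap1}.

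For \eqref{gap2}, put $\varepsilon=(3000(n+2)^2/a)^{1/5}\le5((n+2)^2/a)^{1/5}$. We may assume that $\varepsilon<1$, since otherwise the lower bound is trivial. The margin in \eqref{gap1} then equals $\varepsilon a$. Scaling a relaxed strategy by $1-\varepsilon$ and using (A3), we get
\[
V_T(a)\ge(1-\varepsilon)V_T^r((1-\varepsilon)a)\ge(1-\varepsilon)^2V_T^r(a)\ge(1-2\varepsilon)V_T^r(a).\qedhere
\]
\end{proof}

\begin{remark}
It is essential that every proposal is accepted with exactly the same probability. The net gain of a route can be tiny compared with its gas bill and its turnover, so a small bias between its legs could erase the gain. Here all terms are scaled by the same factor.

The theorem also covers gas paid out of the token position. To see this, subtract the fee from each nonzero trade in $\Z_t^i$, take the closure, set $q_t^i=0$, and impose (A2) on the resulting sets.
\end{remark}

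\section{No-trade Characterization with Gas Fees}\label{sec:notrade}

A trader can typically obtain a bounded gain just by spending the initial holdings. The question is whether trading yields more than a bounded amount.

\begin{defn}
The market satisfies the \emph{long-run no-trade condition} if $\sup_TV_T(a)<\infty$ for every $a\ge0$.
\end{defn}

For a price vector $\pi\in\R^n$, let $\sigma_t^i(\pi)=\max\{\langle\pi,z\rangle:z\in\Z_t^i\}$ be the best gross profit available from pool $i$. Define the \emph{surplus} of block $t$ by
\[
D_t(\pi)=\sup_{\Psi\in\R^n}\big(u_t(\Psi)-\langle\pi,\Psi\rangle\big)+\sum_i\big(\sigma_t^i(\pi)-q_t^i\big)_+ .
\]
This function is nonnegative and lower semicontinuous. It vanishes exactly when $\pi$ is a supergradient of $u_t$ at $0$ and no pool offers more than its gas fee.

\begin{thr}\label{thm:notrade}
Assume {\rm(A1)--(A3)}. The following assertions are equivalent.
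\begin{itemize}
\item[$(a)$] The long-run no-trade condition holds.
\item[$(b)$] $\sup_TV_T(a_0)<\infty$ for the single limit $a_0=50000(n+2)^2$.
\item[$(c)$] There is an adapted process $(\pi_t)$ in $\R^n$ that is a quasimartingale, meaning that
\begin{equation}\label{quasi}
C:=\sup_t\E\|\pi_t\|_1+\sum_{t\ge1}\E\big\|\E[\pi_{t+1}\mid\F_t]-\pi_t\big\|_1<\infty,
\end{equation}
and that satisfies $\sum_{t\ge1}\E D_t(\pi_t)<\infty$.
\end{itemize}
\end{thr}

\begin{proof}
$(a)\Rightarrow(b)$ is immediate.

$(c)\Rightarrow(a)$: Every strategy satisfies
\[
u_t(\Psi_t)-\sum_iq_t^i\eta_t^i\le D_t(\pi_t)-\langle\pi_t,X_t-X_{t-1}\rangle .
\]
Summation by parts gives
\[
-\E\sum_{t\le T}\langle\pi_t,X_t-X_{t-1}\rangle
=-\E\langle\pi_T,X_T\rangle+\sum_{t<T}\E\big\langle\E[\pi_{t+1}\mid\F_t]-\pi_t,X_t\big\rangle ,
\]
which is at most $aC$. Hence $V_T(a)\le aC+\sum_t\E D_t(\pi_t)$ for all $T$.

$(b)\Rightarrow(c)$: By \eqref{gap1} with $\varepsilon=1/2$, we have $V_T^r(1)\le2V_T(a_0)$. So $\Lambda:=\sup_TV_T^r(1)$ is finite.

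Fix $T$. In the relaxed problem with limit $1$, the zero strategy satisfies the constraints $-1\le X_{t,j}\le1$ strictly. There are therefore Kuhn--Tucker multipliers for the lower and the upper constraints. Dividing them by the probabilities of the atoms, we regard them as adapted processes $\nu_t^-,\nu_t^+\ge0$. Put
\[
\nu_t=\nu_t^--\nu_t^+,\qquad \pi_t^T=\E\Big[\sum_{s=t}^T\nu_s\,\Big|\,\F_t\Big].
\]
Then $\E\sum_t\langle\nu_t,X_t\rangle=\E\sum_t\langle\pi_t^T,\sum_iz_t^i-\Psi_t\rangle$. So the Lagrangian can be maximized separately over each atom, pool and withdrawal. A linear function has the same maximum on $Q_t^i$ as on its convex hull. Hence
\[
\sum_{t\le T}\E D_t(\pi_t^T)+\sum_{t\le T}\E\big(\|\nu_t^-\|_1+\|\nu_t^+\|_1\big)=V_T^r(1)\le\Lambda .
\]
It follows that $\E\|\pi_t^T\|_1\le\Lambda$ for $t\le T$. Since $\nu_t=\pi_t^T-\E[\pi_{t+1}^T\mid\F_t]$ for $t<T$, we also have
\begin{equation}\label{dualbound}
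\sum_{t<T}\E\Big[D_t(\pi_t^T)+\big\|\E[\pi_{t+1}^T\mid\F_t]-\pi_t^T\big\|_1\Big]\le\Lambda .
\end{equation}

For fixed $t$, the vectors $\pi_t^T$ are bounded on each of the finitely many atoms of $\F_t$. Along a diagonal subsequence of horizons, $\pi_t^T$ converges to some $\pi_t$ for every $t$, and $\E\|\pi_t\|_1\le\Lambda$. The terms in \eqref{dualbound} are nonnegative and lower semicontinuous. So every partial sum of the corresponding series for $(\pi_t)$ is at most $\Lambda$. This proves $(c)$.
\end{proof}

\begin{remark}
Suppose that one deterministic market is offered in every block, and that $u$ is differentiable at $0$. In $(c)$, the sequence $\pi_t$ is then bounded and $D(\pi_t)\to0$, so any limit point is a zero of $D$. Conversely, a zero of $D$ gives a constant price process. The long-run no-trade condition is therefore
\begin{equation}\label{static}
\sigma^i(\nabla u(0))\le q^i\qquad\text{for every pool }i .
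\end{equation}
For a constant-product pool with positive prices $\pi=\nabla u(0)$ and a tender bound that does not bind, \eqref{static} reads
\[
\sqrt{\pi_1R_1}-\sqrt{\pi_2R_2/\gamma}\le\sqrt q,\qquad \sqrt{\pi_2R_2}-\sqrt{\pi_1R_1/\gamma}\le\sqrt q .
\]
\end{remark}

\begin{remark}
Condition \eqref{static} involves the whole trading set. It differs from the condition of \cite[Theorem 4.1]{ELS}, which involves $\varphi$ only through $\nabla\varphi(R)$. That condition is derived from a relaxation, and it is not necessary for no trade in the mixed-integer problem.

For instance, take $\varphi(R)=\sqrt{R_1R_2}$, $R=(1,1)$, $\gamma=1/2$, $b=(4,4)$, $q=1$ and $u(\Psi)=4\Psi_1+\Psi_2$. The best gross profit is $(2-\sqrt2)^2<q$, so not trading is the unique optimum. The condition of \cite{ELS} asks for $\alpha\ge0$ and $\mu\ge0$ with
\[
\alpha\nabla\varphi(R)\ge\nabla u(0)\ge\gamma\alpha\nabla\varphi(R)-\mu,\qquad\langle\mu,b\rangle\le q .
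\]
The first two inequalities force $\alpha\ge8$ and $\mu_2\ge1$, so the last one fails.
\end{remark}

\section{Interpretations and Examples}\label{sec:examples}

We give three examples within the model of Section~\ref{sec:routing} or a stated variant of it. In all of them, $u_t(\Psi)=\Psi_n$ if $\Psi\ge0$ and $u_t(\Psi)=-\infty$ otherwise. Thus the last token is cash, and the other tokens may be discarded.

\begin{ex}[Some margin is needed]\label{ex:atomic}
Let $n=2$. Every block offers two linear pools, with trading sets
\[
\{\lambda(1,-\tfrac12):0\le\lambda\le1\}\qquad\text{and}\qquad\{\lambda(-\tfrac12,1):0\le\lambda\le1\},
\]
and with gas fee $2/5$ each. With $a=0$, a nonzero route needs both pools and earns at most $3/4<4/5$. So $V_T(0)=0$. The relaxation activates only half of the first pool, which gives $V_T^r(0)\ge3T/20$. Hence no multiplicative bound holds without room to carry a position.
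\end{ex}

In the next two examples, $H=\{x\in\R^3:x_1+x_2+x_3=0\}$, and all trades in the first three tokens lie in $H$. Let $x\in H$ be the sum of these trades so far. The lower limits alone give $x_j\ge-a$ for each $j$, and hence $\|x\|_2\le3a$.

\begin{ex}[The market must not react]\label{ex:react}
Let $n=4$. In each block, let the market observe $x$ and choose a Euclidean unit vector $v\in H$ orthogonal to it. It offers one pool with no gas fee and trading set $\{0,(v,1),(-v,1)\}$. The relaxed trader earns $1$ per block with a zero position. Each executed nonzero trade raises $\|x\|_2^2$ by one, so at most $9a^2$ such trades are ever made. Thus Theorem~\ref{thm:gap} fails without (A1), for every margin.
\end{ex}

\begin{ex}[Lower limits are not enough]\label{ex:solvency}
Replace $\|X_t\|\le a$ by $X_{t,j}\ge-a$ for all $j$. We construct a market with $n=5$ that satisfies (A1)--(A3). Its relaxed value is unbounded in $T$ already for $a=0$, while its executable value is bounded for every $a$.

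\emph{The market.} Time is divided into epochs $k=1,2,\dots$. Choose a finite set $S_k$ of Euclidean unit vectors in $H$ such that every $x\in H$ with $\|x\|_2\le k$ has some $v\in S_k$ with $|\langle x,v\rangle|\le1/4$. Put
\[
J_k=2k^2+1,\qquad \delta_k=(16k^2J_k\,\#S_k)^{-J_k},\qquad e_k=\delta_k/4,\qquad p_k=2^{-k}.
\]
Let $N_k$ be a multiple of $4k^2J_k$ with $1\le e_kp_kN_k\le2$. Epoch $k$ has $N_k$ buying blocks followed by $N_k$ selling blocks, each with one pool.
\begin{itemize}
\item A buying block offers one unit of token 4, for the gas fee $p_k$.
\item A selling block has no gas fee. Its only nonzero trades are the two \emph{sales} $(\pm v,-1,(1+e_k)p_k)$.
\end{itemize}
The vector $v$ is drawn uniformly from $S_k$ before the first selling block. It is redrawn before each later selling block with probability $1/N_k$, independently.

The relaxed trader buys $N_k$ units, and then uses the average of the two sales in each selling block. All positions stay nonnegative, and each epoch yields $e_kp_kN_k\ge1$.

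\emph{An executable trader can be left with unsold stock.} Fix a deterministic feasible strategy and a complete epoch $k\ge3a$. We claim that, given any history at the start of its selling phase, at most $N_k/(2k^2)$ sales occur with probability at least $\delta_k$.

Put $s_k=N_k/(2k^2J_k)$, an even integer. Consider a moment just before a draw, with current sum $x$. With probability at least $1/\#S_k$, the new vector satisfies $|\langle x,v\rangle|\le1/4$. Then $\|x+jv\|_2^2\ge\|x\|_2^2+1/2$ for every integer $j\ne0$. Look at what the strategy would do if $v$ were not redrawn again in this epoch.
\begin{itemize}
\item Suppose that it would make at most $s_k$ further sales. With probability at least $(1-1/N_k)^{N_k}\ge1/4$, there is indeed no redraw.
\item Suppose that it would make more. After each odd-numbered sale among the first $s_k$, the sum is $x+jv$ with $j\ne0$. The next redraw comes right after one of these $s_k/2$ sales with probability at least $s_k/(8N_k)=1/(16k^2J_k)$. We are then again just before a draw, and $\|x\|_2^2$ has risen by at least $1/2$.
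\end{itemize}
Since $\|x\|_2^2\le k^2$, the second case can occur at most $2k^2$ times in a row. So, with probability at least $\delta_k$, the phase ends after at most $J_k$ rounds of at most $s_k$ sales each. This proves the claim.

\emph{The executable value is bounded.} Define wealth as cash received, minus gas paid, plus the holding $a+X_{t,4}\ge0$ valued at the current $p_k$. The total gain is at most $a$ plus the final wealth, and the initial wealth is $a/2$. A purchase leaves wealth unchanged, and a sale raises it by $e_kp_k$. A unit that is discarded or carried into the next epoch lowers it by at least $p_k/2$. In particular, any epoch, complete or not, adds at most $2$.

Consider a complete epoch $k\ge3a$. Suppose that its selling phase starts with $y$ units and that $s\le y$ of them are sold. The epoch adds at most $p_k(e_ks-(y-s)/2)$. If $y<N_k/k^2$, this is at most $2/k^2$. If $y\ge N_k/k^2$, the claim shows that its conditional mean is at most $p_ky(e_k-\delta_k/4)=0$. Summing over the epochs bounds the expected gain uniformly in $T$.
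\end{ex}

\section{Conclusions}

For exogenous markets with bounded trades and concave utilities, we have shown that a fixed margin of inventory recovers almost all of the relaxed routing value. The margin does not grow with the horizon or with the number of pools. As a result, bounded expected gains under position limits are characterized exactly by prices, even though gas fees and trade functions make the problem nonconvex.

The acceptance probabilities are obtained by a minimax argument, and we do not give an efficient algorithm for them. The constants are also far too large for practical use. It remains open to find the optimal dependence of the margin on $n$ and $\varepsilon$, and to decide which forms of lasting price impact allow a similar theorem.

\end{document}
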